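# How network structure controls the size of the maximum likelihood altered subnetwork

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to search for an altered subnetwork is to maximize a normalized sum of vertex scores over connected sets. Reyna et al. identified this procedure as a maximum likelihood estimator (MLE) in a Gaussian model. They proved that, *without the connectivity constraint*, the MLE selects a constant fraction of the $n$ vertices from pure noise. We analyze the MLE with the constraint and prove three results.

First, if a connected network has a spanning tree with $\ell\gg\sqrt{n\log n}$ leaves, then on pure noise the MLE has $\Omega(\ell^2/n)$ vertices with high probability. This order is optimal. Second, on pure noise and for generic signal parameters, the connected and unconstrained MLEs differ in $o(n)$ vertices if and only if the domination number is $o(n)$. Third, for the same parameters, connectivity *enlarges* the MLE on every connected $d$-regular network with $d$ a sufficiently large constant. On pure noise the selected fraction lies between $c_*+e^{-Cd}$ and $c_*+C/d$ with high probability, where $c_*\approx0.27$ is the unconstrained value. Both bounds are optimal up to the constant $C$.

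## 1 Introduction

Many analyses of genomic data assign a score to each vertex of an interaction network and then look for a connected set of high-scoring vertices. The method jActiveModules [1] does this by maximizing a version of the scan statistic. Its output is often very large, even on uninformative data [2].

Reyna, Chitra, Elyanow and Raphael [3] proposed a statistical explanation. They showed that the maximizer of the scan statistic is the MLE for their *Altered Subset Distribution* (ASD). Their Theorem 2 states that on pure noise the MLE over *all* subsets has $cn$ vertices, with $0<c<0.35$. Their Theorem 3 states that the bias of this unstructured MLE does not depend on $n$ for large $n$. They conjectured that it is biased and inconsistent for weak signals. They also hypothesized that the connected MLE behaves similarly on networks where most sets are nearly connected.

Chitra, Ding, Lee and Raphael [4] derived a formula for the limiting bias of the unstructured MLE and used it to settle that conjecture. They also proved asymptotic unbiasedness when subexponentially many candidate sets contain the altered set, assuming that the MLE contains the altered set with high probability. For the bias of the connected MLE, the evidence in [3, 4] is experimental.

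A separate literature studies the *value* of connected scan statistics for testing, notably on lattices [5, 6]. Wang, Neill and Chen [7] bound the miscalibration of nonparametric connected scans from below, using neighborhoods and percolation. These bounds do not determine the size of the maximizer of the Gaussian scan.

In this paper we prove size theorems for the connected MLE itself. Theorem 1 extends Theorem 2 of [3] to all connected networks with enough leaves in a spanning tree, with the optimal order. Theorem 2 characterizes the networks on which the connected and unstructured MLEs asymptotically coincide. Theorem 3 shows that the connected MLE is larger by a constant fraction of the vertices when the minimum degree $\delta$ is a large constant and the maximum degree is at most $\exp(\delta^{1/3})$. Theorems 2 and 3 hold on pure noise and, for each signal mean, for all but countably many altered fractions.

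## 2 Altered Subnetworks and Maximum Likelihood Estimation

### 2.1 The Connected and Unstructured Estimators

We use the model of [3].

**Connected ASD.** *Let $G=(V,E)$ be a connected graph on $n$ vertices, let $A\subseteq V$ be connected or empty, and let $\mu>0$. The scores are $X_v=\mu\mathbf 1\{v\in A\}+Z_v$, where the $Z_v$ are independent $N(0,1)$ variables.*

We call $A=\varnothing$ the *null* case. Write $X(S)=\sum_{v\in S}X_v$, and similarly for other weights. Let $\Gamma(S)=X(S)/\sqrt{|S|}$. The connected and unstructured estimators are

$$\hat A=\operatorname*{argmax}_{\text{connected }S\ne\varnothing}\Gamma(S),\qquad \hat\mu=\frac{X(\hat A)}{|\hat A|},\qquad \hat A_0=\operatorname*{argmax}_{\varnothing\ne S\subseteq V}\Gamma(S).$$

Let $N[S]$ consist of $S$ and its neighbors, and let $\partial S=N[S]\setminus S$. We say that $S$ *dominates* the vertices of $N[S]$. Two graph parameters will be used:

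- the *maximum leaf number* $\ell=\ell(G)$, the largest number of leaves in a spanning tree;
- the *domination number* $\gamma=\gamma(G)$, the smallest size of a set that dominates $V$.

Limits are taken along sequences of connected graphs with $n\to\infty$. "With high probability" (w.h.p.) means with probability tending to one. All proofs appear in the supplement.

### 2.2 Which Networks Produce Bias

**Theorem 1.** *There are absolute constants $c,C>0$ for which the following hold.*

*(a) Suppose $\ell^2\ge Cn\log n$ and $\mu^2|A|\le \ell^2/(144n)$. With probability at least $1-3/n$,*

$$|\hat A|\ge c\,\frac{\ell^2}{n}\qquad\text{and}\qquad \frac{\ell}{6n}\le\hat\mu\le C.$$

*(b) Suppose $\ell=o(n)$, $\mu$ is fixed, and $|A|/n\to\alpha>0$. Then $|\hat A\triangle A|/n\to0$ and $\hat\mu\to\mu$ in probability.*

Part (b) follows the counting principle of [4], but it needs no assumption that $\hat A$ contains $A$. Part (a) gives the connected version of the conjecture in [3], and part (b) shows that the leaf condition below cannot be dropped.

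**Corollary 1.** *Suppose $\ell\ge\beta n$ for a fixed $\beta>0$. There are $\mu_0,\alpha_0>0$ such that, for fixed $\mu<\mu_0$ and $|A|\le\alpha_0n$, both $|\hat A|/n$ and $\hat\mu$ are inconsistent. For large $n$ their biases are bounded below by positive constants.*

A connected graph of minimum degree at least 3 has $\ell\ge n/4+2$ [8], so the corollary covers all such networks.

## 3 The Limiting Size of the Connected MLE

### 3.1 The Unstructured Reference Value

Fix $\mu>0$ and suppose $|A|/n\to\alpha\in[0,1)$. Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail. Define

$$\psi(t)=\phi(t)-t\bar\Phi(t),\qquad F(t)=(1-\alpha)\psi(t)+\alpha\psi(t-\mu),$$

$$Q(t)=-F'(t)=(1-\alpha)\bar\Phi(t)+\alpha\bar\Phi(t-\mu),\qquad H(t)=tF(t).$$

**Definition 1.** *The pair $(\alpha,\mu)$ is* generic *if $H$ has a unique maximizer $t_0$ on $[0,\infty)$ and $H''(t_0)<0$. In that case we set $c_0=Q(t_0)$.*

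**Proposition 1.** *For each $\mu>0$, the pair $(\alpha,\mu)$ is generic for $\alpha=0$ and for all but countably many $\alpha\in(0,1)$. For $\alpha=0$, the point $t_0$ is the unique solution $t_*\approx0.612$ of $\phi(t)=2t\bar\Phi(t)$, and $c_0=c_*:=\bar\Phi(t_*)\approx0.270$.*

The unstructured estimator satisfies $|\hat A_0|/n\to c_0$. This limit is not new (see [4]), and $c_*$ is the classical 27 percent constant [9]. Our results compare $\hat A$ with it.

### 3.2 When Connectivity Has No Effect

**Theorem 2.** *Let $(\alpha,\mu)$ be generic. For any sequence of connected graphs, the following are equivalent:*

*(i) $\gamma=o(n)$;*

*(ii) $\Gamma(\hat A)/\Gamma(\hat A_0)\to1$ in probability;*

*(iii) $|\hat A\triangle\hat A_0|/n\to0$ in probability.*

*When they hold, $|\hat A|/n\to c_0$ and $\hat\mu\to2t_0$ in probability, and $\operatorname{Bias}(|\hat A|/n)\to c_0-\alpha$.*

This gives an exact asymptotic form of the hypothesis in [3]. It also extends the conclusions of Theorems 2 and 3 of [3], for generic parameters, from the complete graph to every sequence with $\gamma=o(n)$.

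### 3.3 When Connectivity Enlarges the MLE

Connectivity removes candidate sets, so one might expect it to curb overestimation. On networks of large constant degree, the opposite happens.

**Theorem 3.** *Let $(\alpha,\mu)$ be generic. There are constants $C$ and $\delta_0$, depending only on $(\alpha,\mu)$, with the following property. Fix $\delta\ge1$ and any sequence of connected graphs of minimum degree at least $\delta$.*

*(a) W.h.p., $\big||\hat A|/n-c_0\big|\le C/\delta$.*

*(b) Suppose also that $\delta\ge\delta_0$ and that all degrees are at most a fixed $\Delta\le\exp(\delta^{1/3})$. Then w.h.p.*

$$|\hat A|/n\ge c_0+e^{-C\Delta}.$$

In particular, on every sequence of connected $d$-regular graphs with $d$ a large constant, w.h.p.

$$c_0+e^{-Cd}\le|\hat A|/n\le c_0+C/d. \tag{1}$$

So whenever the unstructured MLE overestimates $|A|$, as it does in the null case, the connected MLE overestimates it by strictly more. No assumption on girth, expansion or randomness of the graph is needed. Some restriction on high degrees is necessary in (b), because one vertex adjacent to all others gives $\gamma=1$.

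The proof compares two ways of making a set of high scores connected. The optimizer can add low-scoring vertices as bridges, or it can abandon high-scoring vertices. We show that in expectation it adds substantially more vertices than it abandons, on every graph covered by (b).

## 4 Results for Specific Networks

### 4.1 Combs

The comb $T_{m,s}$ is a path on $m$ vertices, called the spine, with one leaf attached to every $s$-th vertex.

**Proposition 2.** *Let $A=\varnothing$ and $m\to\infty$.*

*(a) On $T_{m,s}$ with $s$ fixed, $|\hat A|/n\ge s/(s+1)-o_P(1)$.*

*(b) Let $400\le s=o(\sqrt{m/\log m})$, and attach $\lceil400m/s^2\rceil$ extra leaves to the first spine vertex. Then $\ell=\Theta(n/s)$, and w.h.p. $|\hat A|=O(\ell^2/n)$.*

By (a), neither the bound $0.35$ of [3] nor any other bound below 1 holds for all networks. By (b), the order $\ell^2/n$ in Theorem 1 is optimal throughout the range $\ell\gg\sqrt{n\log n}$.

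### 4.2 Networks of Small Diameter

A graph of minimum degree $\delta$ has $\gamma\le n(1+\log(\delta+1))/(\delta+1)$ [10]. A graph of diameter 2 also has $\gamma\le\delta$, since the neighbors of any vertex dominate it. Hence Theorem 2(i) holds whenever the minimum degree diverges or the diameter is at most 2.

In contrast, a clique with one leaf attached to each vertex has diameter 3 and $\gamma=n/2$. Small diameter, which [3] suggested as an explanation, therefore does not by itself force the two estimators to coincide.

### 4.3 Regular Networks

A *necklace* consists of copies of $K_{d+1}$, each with one edge $x_iy_i$ deleted, joined cyclically by edges $y_ix_{i+1}$. The $k$-th *cycle power* joins all vertices of a cycle that are within distance $k$.

**Proposition 3.** *Let $(\alpha,\mu)$ be generic and let $d$ be a sufficiently large constant. W.h.p., $|\hat A|/n\ge c_0+c/d$ on necklaces, and $|\hat A|/n\le c_0+Ce^{-cd}$ on cycle powers with $d=2k$. Here $c,C>0$ depend only on $(\alpha,\mu)$.*

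Both families are $d$-regular, so both sides of (1) are optimal up to the constants.

## 5 Discussion

The size bias studied in [3] persists under the connectivity constraint, and three graph parameters describe it. The maximum leaf number governs whether weak signals produce bias. The domination number decides whether the network changes the estimate. When degrees are large and not too unequal, the change is an increase in size.

Our results concern the exact maximizer of $\Gamma$, not a heuristic search for it. The constant $\delta_0$ is large and we have not optimized it, so Theorem 3(b) does not give numerical predictions for a particular biological network. We do not know whether its conclusion holds for every degree $d\ge3$. We also do not prove that $|\hat A|/n$ converges when $\gamma$ is of order $n$.

# Supplement

## S1 Standard Tools

We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. We use Gaussian concentration: an $L$-Lipschitz function of the scores deviates from its mean by more than $x$ in a given direction with probability at most $e^{-x^2/(2L^2)}$. We also use four standard graph facts.

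**(F1) Domination [10].** *If every vertex of $U'\subseteq U$ has at least $d$ neighbors in $U$, then some $D\subseteq U$ with $|D|\le|U|(1+\log(d+1))/(d+1)$ dominates $U'$.*

Select each vertex of $U$ with probability $\log(d+1)/(d+1)$, add the undominated vertices of $U'$, and take expectations.

**(F2) Joining (cf. [11]).** *Suppose every vertex of a connected graph is within distance $r$ of a set $Y$ with $k$ components. Then adding at most $2r(k-1)$ vertices makes $Y$ connected.*

If $k\ge2$, the $r$-neighborhoods of one component and of the rest of $Y$ cover the graph, so they meet or are adjacent. A path with at most $2r$ interior vertices therefore merges two components. Repeat.

**(F3) Counting.** *There are at most $n\binom{k+j}{k}$ connected sets with $|S|=k$ and $|\partial S|=j$. Moreover, $|\partial S|\le\ell$ (cf. [12]).*

Start from a vertex of $S$ and repeatedly test the first untested neighbor of the part of $S$ found so far. The starting vertex and the $k+j-1$ answers, of which $k-1$ are "yes", determine $S$. For the second claim, attach $\partial S$ as leaves to a spanning tree of $G[S]$. Extending this tree one vertex at a time never reduces its number of leaves.

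**(F4) Isolation.** *Suppose $i$ vertices $v$ have disjoint closed neighborhoods and satisfy $N[v]\cap P=\{v\}$. Then every connected or empty $S$ has $|S\triangle P|\ge i-1$.*

If $S$ agrees with $P$ on one such $N[v]$, then $S=\{v\}$.

## S2 Proofs for Section 2

**Proof of Theorem 1.** For a connected set $S$ with $|S|=k$ and $|\partial S|=j$, put $R(S)=2\log\binom{k+j}{k}+8\log n$. By (F3), concentration and a union bound, with probability at least $1-2/n$ all connected sets satisfy

$$Z(S)\le\sqrt{kR(S)},\qquad \sum_{v\in\partial S}Z_v^+\ge\phi(0)j-\sqrt{jR(S)}. \tag{2}$$

(a) Take a spanning tree with $\ell$ leaves. Its internal vertices together with any set of leaves form a connected set (cf. [13]). Let $S_1$ consist of the internal vertices and the leaves with $Z_v>0$.

The variable $Z(S_1)$ is $\sqrt n$-Lipschitz and has mean $\phi(0)\ell$. For $C$ large it is therefore at least $\ell/6$ with probability at least $1-1/n$. Work on this event and on (2). Then

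$$\hat\Gamma:=\Gamma(\hat A)\ge\frac{\ell}{6\sqrt n},\qquad \hat\mu=\frac{\hat\Gamma}{\sqrt{|\hat A|}}\ge\frac{\ell}{6n}.$$

Let $k,j,R$ now refer to $\hat A$, and let $r=j/k$. By (2),

$$\hat\Gamma\le\mu\sqrt{|A|}+\sqrt R\le\hat\Gamma/2+\sqrt R,$$

so $\hat\Gamma^2\le4R$. For $C$ large we also have $8\log n\le\hat\Gamma^2/8\le R/2$. Hence

$$R\le4k\log(e(1+r)),\qquad \hat\Gamma^2\le16k\log(e(1+r)). \tag{3}$$

Choose an absolute constant $r_0\ge1$ such that $16\log(e(1+x))<\phi(0)^2x/8$ for all $x\ge r_0$. Suppose $r\ge r_0$. Then $R\le\phi(0)^2j/4$, so (2) gives $\sum_{v\in\partial\hat A}Z_v^+\ge\phi(0)j/2$.

Add to $\hat A$ its neighbors with $Z_v>0$. The resulting set is connected, has at most $2j$ vertices, and has total score at least $\phi(0)j/2$. Its value of $\Gamma^2$ is thus at least $\phi(0)^2j/8>\hat\Gamma^2$, a contradiction.

Therefore $r<r_0$. By (3), $\hat\mu^2=\hat\Gamma^2/k$ is bounded by an absolute constant. Finally, $|\hat A|=\hat\Gamma^2/\hat\mu^2\ge c\ell^2/n$.

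(b) By (F3), $\binom{k+j}{k}\le\binom n\ell=e^{o(n)}$ for large $n$, so $R(S)=o(n)$ uniformly in $S$. Since $\Gamma(\hat A)\ge\Gamma(A)$, (2) gives

$$\mu\sqrt{|A|}-O_P(1)\le\hat\Gamma\le\mu\frac{|A\cap\hat A|}{\sqrt{|\hat A|}}+o_P(\sqrt n).$$

Thus $|A\cap\hat A|^2/(|A||\hat A|)\to1$, which forces $|\hat A\triangle A|=o_P(n)$. The same display then gives $\hat\mu\to\mu$. ∎

**Proof of Corollary 1.** Take $\mu_0=\beta/12$ and $\alpha_0=c\beta^2/2$. By Theorem 1(a), w.h.p. $|\hat A|/n\ge2\alpha_0$ and $\hat\mu\ge2\mu_0$.

It remains to control $\mathbb E\hat\mu^-$. If $\hat\mu<0$, then all scores are negative and $\hat A$ is the single vertex with the largest score. So for any fixed vertex $v$,

$$\mathbb E\hat\mu^-\le\mathbb E\big[|Z_v|\,\mathbf 1\{\text{all scores are negative}\}\big]\le2^{-n/2}.\qquad∎$$

## S3 Proofs of Proposition 1 and Theorem 2

**Proof of Proposition 1.** Let $\rho=\psi/\bar\Phi$. For a standard normal $Z$ we have $\rho'(t)=-\operatorname{Var}(Z\mid Z>t)<0$. Put

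$$g_s(t)=\frac{d}{dt}\big[t\psi(t-s)\big]=\bar\Phi(t-s)\big(\rho(t-s)-t\big).$$

Then $g_0$ has a single zero $t_*$, and $g_0'(t_*)<0$. This proves the claim for $\alpha=0$. It also shows that $g_0$ and $g_\mu$ have no common zero.

The function $\alpha\mapsto\max_tH(t)$ is convex, hence differentiable outside a countable set. At a point of differentiability, all maximizers have the same values of $H$ and $\partial_\alpha H$. They therefore have the same ratio $\psi(t-\mu)/\psi(t)$. This ratio has logarithmic derivative $1/\rho(t)-1/\rho(t-\mu)>0$, so the maximizer is unique.

If $H'(t)=H''(t)=0$, then $g_0g_\mu'-g_0'g_\mu$ vanishes at $t$. This function is analytic and nonzero at $t_*$, so it has countably many zeros. At each of them, the equation $(1-\alpha)g_0+\alpha g_\mu=0$ has at most one solution $\alpha$. ∎

**Linearization.** For $t\ge0$ define

$$W(t)=\max_{S\text{ connected or empty}}\big(X(S)-t|S|\big),\qquad W_0(t)=\sum_v(X_v-t)^+,\qquad P_t=\{v:X_v>t\}.$$

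If $S$ attains $W(t)$, then the loss due to connectivity is

$$\Lambda(t):=W_0(t)-W(t)=\sum_{v\in S\triangle P_t}|X_v-t|.$$

For every nonempty $S$ we have $4t(X(S)-t|S|)\le(X(S)^+)^2/|S|$. When $X(S)>0$, equality holds at $t=X(S)/(2|S|)$.

Put $\hat t=\hat\mu/2$. Outside the event that all scores are negative, which has probability at most $2^{-n}$, it follows that $\hat A$ attains $W(\hat t)$ and

$$\Gamma(\hat A)^2=\max_{t\ge0}4tW(t)=4\hat tW(\hat t),\qquad W(\hat t)=\hat t|\hat A|. \tag{4}$$

The same statements hold for $\hat A_0$ and $W_0$.

By the law of large numbers and monotonicity in $t$,

$$\sup_{t\ge0}|tW_0(t)/n-H(t)|\to0,\qquad \sup_{t\ge0}\big||P_t|/n-Q(t)\big|\to0 \tag{5}$$

in probability. In the first limit, large $t$ is handled by the bound $tW_0(t)\le\sum_vX_v^2\mathbf 1\{X_v>T\}$ for $t\ge T$. In particular, $\Gamma(\hat A_0)^2/n\to4H(t_0)>0$.

**Proof of Theorem 2.** (i)⇒(ii). By (F2) there is a connected dominating set $D$ with $|D|\le3\gamma$. The set $D\cup P_{t_0}$ is connected, so

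$$\Lambda(t_0)\le\sum_{v\in D}|X_v-t_0|=o_P(n).$$

By (4) and (5), $\Gamma(\hat A)^2\ge4nH(t_0)-o_P(n)$. Since $\Gamma(\hat A)\le\Gamma(\hat A_0)$, (ii) follows.

(ii)⇒(iii). By (4),

$$\Gamma(\hat A)^2+4\hat t\Lambda(\hat t)=4\hat tW_0(\hat t)\le\Gamma(\hat A_0)^2.$$

So (ii) and (5) give $H(\hat t)\to H(t_0)$. Hence $\hat t\to t_0$ and $\Lambda(\hat t)=o_P(n)$. For each $\varepsilon>0$,

$$|\hat A\triangle P_{\hat t}|\le\#\{v:|X_v-\hat t|\le\varepsilon\}+\Lambda(\hat t)/\varepsilon\le2\varepsilon n+o_P(n).$$

Thus $|\hat A\triangle P_{t_0}|=o_P(n)$. This gives the stated limits of $|\hat A|/n$ and $\hat\mu$, and the limit of the bias follows because $|\hat A|/n$ is bounded. Applying the same argument to the complete graph gives $|\hat A_0\triangle P_{t_0}|=o_P(n)$, and hence (iii).

(iii)⇒(i). Suppose $\gamma\ge\eta n$ along a subsequence, with $\eta>0$. By (F1), there is a constant $d$ such that at most $\eta n/2$ vertices suffice to dominate all vertices of degree at least $d$.

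Take a maximal set $I$ of vertices of degree less than $d$ with disjoint closed neighborhoods. Then $N[I]$ dominates all vertices of degree less than $d$, so $d|I|\ge\eta n/2$.

The events $N[v]\cap P_{t_0}=\{v\}$ for $v\in I$ are independent, and their probabilities are bounded away from zero. By (F4), w.h.p. every connected set differs from $P_{t_0}$ in $\Omega(n)$ vertices. Since $|\hat A_0\triangle P_{t_0}|=o_P(n)$, (iii) fails. ∎

## S4 Proof of Theorem 3

In this section, constants depend only on $(\alpha,\mu)$. Choose $J=[t_0-2\eta,t_0+2\eta]\subset(0,\infty)$ on which $H''\le-c<0$. Choose $p_0>0$ such that $p_0\le\Pr(X_v>t)\le1-p_0$ for all $v$ and all $t\in J$.

Fix $t\in J$. Put $w_v=X_v-t$ and $P=P_t$. We call the vertices of $P$ *positive*, the other vertices *negative*, and the components of $G[P]$ *clusters*. Let $S=S_t$ be the almost surely unique set attaining $W(t)$. Define

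$$B=S\setminus P,\qquad M=P\setminus S,\qquad U=V\setminus N[S],\qquad K=|B|+|M|.$$

Thus $B$ is the set of bridges and $M$ is the set of abandoned vertices. By optimality, $\partial S$ contains no positive vertex, and $S=\varnothing$ only if $P=\varnothing$. Hence $M=U\cap P$, and $M$ is a union of clusters.

Let $\kappa$ be the number of clusters. Let $I=\{v:N[v]\cap P=\varnothing\}$ and $\xi=\kappa+|I|$. Lemmas 1–3 hold uniformly in $t\in J$.

**Lemma 1.** *Each of $\mathbb E\Lambda(t)$, $\mathbb E|B|$ and $\mathbb E|M|$ is at most $C\,\mathbb E\xi$. Moreover, $\mathbb E\xi\le Cn/\delta$.*

*Proof.* The set $P\cup I$ dominates $V$ and has at most $\xi$ components. By (F2), there is a set $R$, depending only on $P$, such that $|R|\le3\xi$ and $P\cup R$ is connected. Thus $\Lambda(t)\le\sum_{v\in R}|w_v|$. Conditioning on $P$ gives the first bound.

Suppose $S\ne\varnothing$. Every positive neighbor of $S$ lies in $S$, so $S\cap(P\cup I)$ dominates $G[S]$ and has at most $\xi$ components. Applying (F2) inside $G[S]$ gives a connected $S'$ with $S\cap P\subseteq S'\subseteq S$ and $|S'\setminus P|\le3\xi$. All vertices of $S\setminus S'$ are negative, so optimality forces $S'=S$. Hence $|B|\le3\xi$.

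Choose a constant $\lambda$ with $\mathbb E[e^{1-\lambda w_v}\mid w_v>0]\le1$ for all $v$ and $t\in J$. Summing over all unions of clusters gives

$$\mathbb E\big[e^{|M|-\lambda w(M)}\mid P\big]\le2^\kappa.$$

By Jensen's inequality and $w(M)\le\Lambda(t)$, we get $\mathbb E|M|\le\lambda\mathbb E\Lambda(t)+\mathbb E\kappa$.

Finally, $\kappa$ is the sum over $v\in P$ of the reciprocal size of the cluster of $v$. Therefore

$$\mathbb E\kappa\le n\,\mathbb E\frac1{1+\operatorname{Bin}(\delta,p_0)}\le\frac{n}{p_0(\delta+1)}.$$

Also $\mathbb E|I|\le n(1-p_0)^{\delta+1}$. ∎

The next two lemmas show that abandoned vertices are much rarer than bridges.

**Lemma 2.** *For $\delta\ge3$, $\ \mathbb E|M|\le C\delta^{-1/2}(\log\delta)^2\,(\mathbb E|B|+\mathbb E|U|)$.*

*Proof.* Let $S^v$ be the optimal connected or empty set that avoids $v$. There is a threshold $\theta_v$ such that $S=S^v$ if $w_v<\theta_v$, and $v\in S$ if $w_v>\theta_v$. Both $S^v$ and $\theta_v$ are functions of the weights other than $w_v$.

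Let $\varepsilon=\delta^{-1/2}$. Let $U'$ be the set of vertices of $U$ with at least $\delta/2$ neighbors in $U$. Each vertex of $U\setminus U'$ has at least $\delta/2$ neighbors in $\partial S$. Split $M$ into

$$M_1=\{v\in M:w_v\le\varepsilon\},\qquad M_2=M\setminus(M_1\cup U'),\qquad M_3=(M\setminus M_1)\cap U'.$$

*The set $M_1$.* The event $\mathcal E=\{\theta_v>0,\ v\notin N[S^v]\}$ is independent of $w_v$. If $v\in M_1$, then $\mathcal E$ holds and $0<w_v\le\varepsilon$. If $\mathcal E$ holds and $w_v<0$, then $v\in U$. Thus

$$\Pr(v\in M_1)\le\varepsilon\Pr(\mathcal E)\le\varepsilon\Pr(v\in U)/p_0,$$

and so $\mathbb E|M_1|\le C\varepsilon\,\mathbb E|U|$.

*The set $M_2$.* For a vertex $u$, let $y_u$ be the total weight of its positive neighbors outside $S^u$. Both $y_u$ and the event $\{u\in\partial S^u\}$ are functions of the weights other than $w_u$. On this event, $u$ and its positive neighbors can be added to $S^u$, so $\theta_u\le-y_u$. Consequently,

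$$\{u\in\partial S\}\subseteq\{u\in\partial S^u,\ w_u<-y_u\},\qquad \{u\in\partial S^u,\ -y_u<w_u<0\}\subseteq\{u\in B\}.$$

For every $y\ge0$,

$$y\Pr(w_u<-y)\le C\min(y,1)\le C'\Pr(-y<w_u<0).$$

Conditioning on the other weights gives $\mathbb E[y_u\mathbf 1\{u\in\partial S\}]\le C\Pr(u\in B)$. Since $\sum_{u\in\partial S}y_u\ge\varepsilon\delta|M_2|/2$, we obtain $\mathbb E|M_2|\le C\,\mathbb E|B|/(\varepsilon\delta)$.

*The set $M_3$.* Fix an order on $V$. For each vertex of $U$ that has a neighbor in $\partial S$, select the first such neighbor. Let $U^+=U^+(S)$ consist of $U$ and the selected vertices. It is a function of $S$, it is disjoint from $S$, and $|U^+|\le2|U|$.

If $S=\varnothing$ then $M_3=\varnothing$, so assume $S\neq\varnothing$. Each component of $G[U]$ has a neighbor in $\partial S$, so $G[S\cup U^+]$ is connected. By (F1), some $D\subseteq U$ with $|D|\le C|U|\log\delta/\delta$ dominates $U'$. Within $G[S\cup U^+]$, every vertex is at distance at most 2 from $S\cup D$. By (F2), there is a set $R$ with $D\subseteq R\subseteq U^+$ and $|R|\le5|D|$ such that $S\cup R$ is connected.

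Then $S\cup R\cup M_3$ is also connected, so optimality gives $w(R\cup M_3)\le0$. Hence

$$\varepsilon|M_3|\le\sum_{u\in R}w_u^-\le5|D|\log\delta+\sum_{u\in U^+}(w_u^--\log\delta)^+. \tag{6}$$

The event $\mathcal E'=\{u\in U^+(S^u)\}$ is independent of $w_u$ and contains $\{u\in U^+\}$. If $\mathcal E'$ holds and $w_u<0$, then either $u\in B$, or $S=S^u$ and $u\in U^+$. Therefore

$$p_0\Pr(\mathcal E')\le\Pr(u\in B)+\Pr(u\in U^+).$$

Also $\mathbb E(w_u^--\log\delta)^+\le\mathbb Ee^{w_u^-}/\delta\le C/\delta$. Taking expectations in (6) gives

$$\mathbb E|M_3|\le C\frac{(\log\delta)^2}{\varepsilon\delta}\,(\mathbb E|B|+\mathbb E|U|).$$

Adding the three bounds proves the lemma. ∎

The next proof is a compression argument in the spirit of [14]. The random seeds play the role of a ghost field in percolation theory.

**Lemma 3.** *If all degrees are at most $\Delta$, where $\Delta\ge2$, then $\mathbb E|U|\le C(\log\Delta)(\mathbb EK+1)$.*

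*Proof.* A cluster contained in $S$ either equals $S$ or has a neighbor in $B$. Hence

$$\kappa\le\Delta|B|+|M|+1\le\Delta(K+1). \tag{7}$$

Put $h=\lceil\log_2\Delta\rceil$. Let $\Omega$ contain each vertex independently with probability $1/2$, independently of the scores. We call its elements *seeds*.

We define a randomized procedure that queries the sign of every vertex exactly once. Before each query, it declares whether that query is *counted*. To *explore* from a positive vertex means to keep querying unqueried neighbors of the positive vertices reached, until its cluster and the boundary of that cluster are known.

The procedure goes through the vertices in order, seeds first, and skips those already queried. At an unqueried vertex $v$ it makes a *primary* query, which is counted exactly when $v\notin\Omega$. If $v$ is positive, with cluster $Y$, it performs three steps.

1. Guess whether $Y\subseteq M$, saying "yes" with probability $1/\Delta$.
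2. Explore $Y$. These queries are counted exactly when the guess was "yes".
3. If the guess was "no", $v\notin\Omega$ and $|Y|\le h$, pick a uniform element of $\partial Y\cup\{*\}$. If it is a vertex $u$, query the unqueried neighbors of $u$ and explore all clusters adjacent to $u$. These queries are not counted.

Let $n_+$ and $n_-$ be the numbers of counted positive and counted negative answers, and put $b=1+p_0/2$. Given the past, each queried sign is positive with some probability $p\ge p_0$, and $(1-p)b+p/2\le1$. The running value of $b^{n_-}2^{-n_+}$ is therefore a supermartingale, so

$$\mathbb E\big[b^{n_-}2^{-n_+}\big]\le1. \tag{8}$$

Given the scores and $\Omega$, define the *correct run* as follows. Every guess in step 1 is true. Every pick in step 3 is the first vertex of $B\cap\partial Y$, or $*$ if there is none. From now on, $n_+$ and $n_-$ refer to this run. It has three properties.

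*It counts every vertex of $U\setminus\Omega$.* An uncounted query is either a primary query of a seed or a query of a vertex in $N[S]$. Thus

$$\mathbb E(n_++n_-)\ge\mathbb E|U|/2. \tag{9}$$

*It counts few positive vertices.* Once $u$ has been picked, all clusters adjacent to $u$ are explored, so $u$ is never picked again. The symbol $*$ is picked only if $Y=S$. So step 3 is performed at most $|B|+1$ times.

A counted positive vertex either lies in $M$, triggers step 3, or is a non-seed primary vertex whose cluster has more than $h$ vertices. In the last case the cluster contains no seed, because seeds are processed first. Given the scores, the expected number of seedless clusters with more than $h$ vertices is at most $2^{-h}\kappa$, which is at most $K+1$ by (7). Thus

$$\mathbb En_+\le2(\mathbb EK+1). \tag{10}$$

*It is not too unlikely.* Let $\pi$ be the probability, given the scores and $\Omega$, that the procedure follows the correct run. By (7) and $(1-1/\Delta)^\Delta\ge1/4$,

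$$\pi\ge\Delta^{-|M|}(1-1/\Delta)^\kappa(h\Delta+1)^{-|B|-1}\ge e^{-C(K+1)\log\Delta}.$$

Restricting (8) to the correct run gives $\mathbb E[\pi b^{n_-}2^{-n_+}]\le1$. By Jensen's inequality,

$$(\log b)\,\mathbb En_-\le(\log2)\,\mathbb En_++C(\log\Delta)(\mathbb EK+1).$$

Together with (9) and (10), this proves the lemma. ∎

Under the hypotheses of Theorem 3(b), Lemmas 2 and 3 give

$$\mathbb E|M|\le C\delta^{-1/6}(\log\delta)^2(\mathbb EK+1).$$

For $\delta_0$ large, the right side is at most $(\mathbb EK+1)/4$. Therefore, for all $t\in J$,

$$\mathbb E|B|-\mathbb E|M|=\mathbb EK-2\mathbb E|M|\ge(\mathbb EK-1)/2. \tag{11}$$

It remains to pass from a fixed threshold $t$ to the random threshold $\hat t$.

**Lemma 4.** *Let $\delta\ge\delta_0$, with $\delta_0$ sufficiently large. Put $\zeta_n=\sup_{t\in J}\mathbb E\xi/n$ and $a_n=\inf_{t\in J}(\mathbb E|B|-\mathbb E|M|)/n$. Then*

$$\big||\hat A|/n-c_0\big|\le C\zeta_n+o_P(1).$$

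*If $\liminf a_n\ge a\ge0$, then also $|\hat A|/n\ge c_0+a-o_P(1)$.*

*Proof.* The function $W(t)$ is $\sqrt n$-Lipschitz in the scores and $n$-Lipschitz in $t$. Hence, uniformly on $J$,

$$W(t)/n=\mathbb EW(t)/n+o_P(1)=F(t)-l(t)+o_P(1), \tag{12}$$

where $l(t)=\mathbb E\Lambda(t)/n$. By Lemma 1, $0\le l(t)\le C\zeta_n\le C'/\delta$.

By (4), $\hat tW_0(\hat t)\ge\hat tW(\hat t)\ge t_0W(t_0)$. So (5) and (12) give $H(\hat t)\ge H(t_0)-C/\delta-o_P(1)$. For $\delta_0$ large, it follows that $|\hat t-t_0|\le\eta$ w.h.p.

Fix $s\in(0,\eta]$. Since $\hat A$ attains $W(\hat t)$,

$$W(\hat t)-W(\hat t+s)\le s|\hat A|\le W(\hat t-s)-W(\hat t).$$

For deterministic $t$ we have $\mathbb EW(t)-\mathbb EW(t+s)=\int_t^{t+s}\mathbb E|S_r|\,dr$. Moreover, uniformly for $r\in J$,

$$\mathbb E|S_r|=nQ(r)+\mathbb E|B|-\mathbb E|M|+o(n),$$

with $B$ and $M$ taken at threshold $r$. Apply (12) and Lemma 1, letting first $n\to\infty$ and then $s\to0$. This shows that $\hat e:=|\hat A|/n-Q(\hat t)$ satisfies

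$$|\hat e|\le C\zeta_n+o_P(1),\qquad \hat e\ge a_n-o_P(1).$$

Now substitute (12) into the identity $W(\hat t)=\hat t|\hat A|$ from (4). Since $H'(t)=F(t)-tQ(t)$, we get

$$H'(\hat t)=\hat t\,\hat e+l(\hat t)+o_P(1). \tag{13}$$

Because $H'(t_0)=0$ and $H''\le-c$ on $J$, this gives $|\hat t-t_0|\le C\zeta_n+o_P(1)$. The first claim follows, as $Q$ is Lipschitz.

If $\liminf a_n\ge a\ge0$, then (13) gives $H'(\hat t)\ge-o_P(1)$. Thus $\hat t\le t_0+o_P(1)$, and $Q(\hat t)\ge c_0-o_P(1)$ because $Q$ is decreasing. Adding $\hat e\ge a-o_P(1)$ proves the second claim. ∎

**Proof of Theorem 3.** For $\delta\ge\delta_0$, part (a) follows from Lemmas 1 and 4. For $\delta<\delta_0$ it is trivial once $C\ge\delta_0$.

For (b), greedily choose at least $n/(\Delta^2+1)$ vertices with disjoint closed neighborhoods. Each satisfies $N[v]\cap P=\{v\}$ with probability at least $p_0^{\Delta+1}$. By (F4),

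$$\mathbb EK\ge\frac{np_0^{\Delta+1}}{\Delta^2+1}-1.$$

By (11), Lemma 4 applies with $a=p_0^{\Delta+1}/(2(\Delta^2+1))$. This exceeds $e^{-C\Delta}$ for a suitable $C$. ∎

## S5 Proofs for Section 4

**Proof of Proposition 2.** Every connected set, other than a single attached leaf, consists of a spine interval and some of the leaves attached to it.

(a) Put $f(t)=\psi(t)/s-t$. For a spine interval of length $i$, the best choice of leaves gives

$$X(S)-t|S|=if(t)+o_P(m).$$

The error is uniform over intervals, by concentration and a union bound. It is uniform over bounded $t$, by Lipschitz continuity.

Theorem 1(a) shows that w.h.p. $\hat t\le C$, $|\hat A|=\Omega(m)$ and $W(\hat t)=\hat t|\hat A|=\Omega(m)$. Hence $f(\hat t)$ is bounded below by a positive constant. Comparing $\hat A$ with the best set on the whole spine shows that the interval of $\hat A$ has length $m-o_P(m)$. Since $n=m+\lfloor m/s\rfloor$, the claim follows.

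(b) Let $q=\lceil400m/s^2\rceil$. Then $q/\log m\to\infty$, $n\le2m$ and $\ell=\Theta(m/s)$. W.h.p., the first spine vertex together with its extra leaves of positive score has $\Gamma\ge\sqrt q/3$.

The positive scores of the extra leaves sum to at most $q$ w.h.p. By concentration and a union bound over intervals, w.h.p. every connected set of size $k$ therefore satisfies

$$X(S)\le k/s+C\sqrt{k\log m}+q.$$

Since $\sqrt k/s\le\sqrt{2q}/20$, this gives $\Gamma(S)\le\sqrt q/12+q/\sqrt k$ for large $m$. Taking $S=\hat A$ yields $|\hat A|\le16q=O(\ell^2/n)$. ∎

**Proof of Proposition 3.** In each block of a necklace, with probability at least $p_0^3$, the vertices $x_i,y_i$ are negative and a fixed third vertex is positive. A connected set that agrees with $P$ on such a block lies inside that block. Hence

$$\mathbb EK\ge p_0^3n/(d+1)-1.$$

The lower bound now follows from (11) and Lemma 4.

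On a cycle power, let $\nu$ count the vertices that are followed on the cycle by $k$ negative vertices. Then $\kappa\le1+\nu$ and $|I|\le\nu$. So $\zeta_n\le2(1-p_0)^k+1/n$, and Lemma 4 gives the upper bound. ∎
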